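# Deploying Occupation-Measure Mean-Field Control on $N$ Agents: Sharp Gaps over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Occupation-measure mean-field control (OM-MFC) optimizes over mixtures of trajectories, whereas $N$ vehicles can follow only $N$ trajectories. This paper determines the resulting loss as a function of $N$ and the horizon $T$. The setting is a confined swarm of single integrators in $\mathbb R^d$ with quadratic control cost, Gaussian repulsion, and a time-dependent potential that is Lipschitz and semiconcave in space. For $3\le d\le7$ and large $N,T$, the worst-case gap per unit time between the $N$-agent optimum and the OM-MFC optimum has exact order $N^{-2}\min\{T,N^{d/(d+2)}\}$. For $d=2$ this holds up to a factor $\sqrt{\log N}$, and the lower bound holds for every $d\ge2$. The long-horizon gap in three dimensions is therefore $N^{-7/5}$, below the $N^{-1}$ given by independent sampling. If each agent must stay on one optimal trajectory of the linearized problem, the exact order becomes $N^{-2}\min\{T,N\}$. The upper bounds come from a multiscale rounding scheme that hands agents over between trajectories. The lower bounds come from potentials, depending on $N$ and $T$, whose optimal flow performs a Thorp shuffle.

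## 1 Introduction

Mean-field control replaces a swarm by a probability distribution, but the resulting plan must eventually be flown by finitely many vehicles. In persistent missions such as patrolling, the horizon is long and the relevant quantity is the loss per unit time caused by this conversion.

Yu, You and Pei [1] introduced OM-MFC as a relaxation of the deterministic $N$-agent problem. It is convex for positive semidefinite interaction kernels, and their Frank–Wolfe (FW) methods approach its value $J^*$ at rate $\mathcal O(1/k)$ with finite mixtures of trajectories. They leave deployment on finitely many agents as future work, and suggest assigning agents to trajectories according to the weights. Any such guarantee is limited by the gap between $J^*$ and the $N$-agent value $J_N^*$, which no algorithm can reduce.

The closest earlier estimates are due to Bonnans, Liu, Oudjane, Pfeiffer and Wan [2]; see also [3]. They obtain a gap $\mathcal O(1/N)$ by independent sampling, and $\mathcal O(\min\{q,N\}/N^2)$ by the Shapley–Folkman lemma when the agents interact through a $q$-dimensional aggregate. In OM-MFC the aggregate is infinite-dimensional, so both estimates give $\mathcal O(1/N)$ per unit time. For noiseless control with Wasserstein-Lipschitz costs on a fixed horizon, Cecchin, Daudin, Jackson and Martini [4] prove the sharp rate $N^{-1/d}$ for $d\ge3$. Sharp rates for diffusive problems appear in [5, 6], and horizon-independent estimates for linear-quadratic problems in [7]. To our knowledge, neither a horizon-independent improvement of $1/N$ nor a matching lower bound was known for the present problem.

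For confined single integrators with Gaussian repulsion (Assumption 1), the contributions are as follows.

- **Fixed assignment.** Keeping every agent on one trajectory that is optimal for the linearized problem loses $\Theta(N^{-2}\min\{T,N\})$ per unit time in the worst case. For $T\ge N$, the best such assignment is no better in order than independent sampling.
- **Handovers.** Transferring agents between trajectories reduces the loss to $\mathcal O(N^{-(d+4)/(d+2)})$, uniformly in $T$, for $3\le d\le7$. There is an extra factor $\sqrt{\log N}$ for $d=2$. For $d\ge8$ we obtain a weaker bound that is still polynomially smaller than $1/N$.
- **A limit on all deployments.** For every $d\ge2$ and large $N,T$, there is an instance on which every $N$-agent plan loses at least $cN^{-2}\min\{T,N^{d/(d+2)}\}$ per unit time.

Several tools are borrowed. The basic rounding step is a variance-only version of Bansal's sub-isotropic rounding [8]. Discrepancy methods for kernel averages are standard [9], as are dyadic transport estimates [10]. The quadratic cost of a handover is in the spirit of Mather's crossing lemma [11]. The example uses the Thorp shuffle [12], Mañé's device for making a prescribed flow minimizing [13], and Maurey's sparsification [14].

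Section 2 introduces the $N$-agent problem and its relaxation. Section 3 states the results. Section 4 develops the rounding method, Section 5 constructs the hard instances, and Section 6 concludes. Two longer proofs are given in the appendices.

## 2 The $N$-Agent Problem and Its Relaxation

### 2.1 Dynamics and Cost Functional

Fix $d\ge2$, $\lambda,\sigma>0$, $T\ge1$, and $W(x)=e^{-|x|^2/(2\sigma^2)}$. The feature map
$$\Phi(x)=W(x)\Big(\frac{x^\nu}{\sigma^{|\nu|}\sqrt{\nu!}}\Big)_{\nu\in\mathbb N^d}\in\ell^2$$
satisfies $\langle\Phi(x),\Phi(y)\rangle=W(x-y)$. It has unit norm and bounded derivatives, and it is $1/\sigma$-Lipschitz. For a signed measure $\zeta$, write
$$\|\zeta\|_W^2=\iint W(x-y)\,d\zeta(x)\,d\zeta(y)=\Big\|\int\Phi\,d\zeta\Big\|^2 .$$

Agent $a\in\{1,\dots,N\}$ starts at $\xi_a$ and obeys $\dot x_a=u_a$. The individual cost of an $H^1$ path is
$$A(x)=\int_0^T\Big(\tfrac12|\dot x|^2+V(t,x)\Big)dt+\Psi(x(T)).$$
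A *mixture* is a probability measure $\eta$ on paths whose time marginals $\rho_t$ satisfy $\rho_0=\frac1N\sum_a\delta_{\xi_a}$. Its cost is
$$J(\eta)=\int A\,d\eta+\lambda\int_0^T\|\rho_t\|_W^2\,dt .$$
The $N$-agent cost of [1, Eq. (3)] is $J_N=J(\frac1N\sum_a\delta_{x_a})$. Let $J_N^*$ be its infimum, and let $J^*$ be the infimum over all mixtures. Both problems have the same initial distribution.

Let $B_R$ be the closed centered ball of radius $R$, and let $\pi$ be the projection onto it.

**Assumption 1.** The functions $V$ and $\Psi$ are continuous, and $\xi_a\in B_R$. On $B_{3R}$, each $V(t,\cdot)$ is $\Lambda$-Lipschitz and $V(t,x)-\frac\Lambda2|x|^2$ is concave in $x$. For all $t,x$,
$$V(t,x)\ge V(t,\pi x)+\tfrac{2\lambda}{\sigma}|x-\pi x|,\qquad \Psi(x)\ge\Psi(\pi x).\tag{1}$$

After normalizing the control weight, this covers the UAV model of [1, Section 6.1] with a confining penalty added outside a large ball. Unless stated otherwise, positive constants $c,C$ depend only on $d,\lambda,\sigma,R,\Lambda$ and on fixed auxiliary exponents.

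By the superposition principle [15, Theorem 8.2.1] and Jensen's inequality, $J^*$ is the OM-MFC value. All trajectories constructed below have uniformly bounded position and speed. The results are therefore unchanged if sufficiently large compact state and control sets are imposed, as in [1].

### 2.2 Properties of the Relaxed Problem

By (1), projecting all paths onto $B_R$ does not increase $J$. On paths in $B_R$ the kinetic energy gives tightness and $J$ is lower semicontinuous. Hence a minimizer $\eta^*$ exists; denote its marginals by $\rho_t^*$.

Let $\hat A$ be the cost $A$ with $V$ replaced by $\hat V=V+2\lambda W*\rho^*_t$. This is the cost of the FW subproblem at the optimum. Let $\Omega$ be the set of paths that start at some $\xi_a$ and minimize $\hat A$ from that point. Let $v(t,x)$ be the cost-to-go of $\hat A$, and define the *excess*
$$E_{[s,s']}(x)=\int_s^{s'}\Big(\tfrac12|\dot x|^2+\hat V(t,x)\Big)dt+v(s',x(s'))-v(s,x(s)).$$
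The excess is nonnegative, additive over adjacent intervals, and zero on $\Omega$.

**Lemma 1 (Gap identity and handovers).** *Under Assumption 1:*

*(a) The measure $\eta^*$ is concentrated on $\Omega$, and every mixture satisfies*
$$J(\eta)-J^*=\int E_{[0,T]}\,d\eta+\lambda\int_0^T\|\rho_t-\rho_t^*\|_W^2\,dt.\tag{2}$$

*(b) Every $\gamma\in\Omega$ stays in $B_R$, and $|\dot\gamma|+|\ddot\gamma|\le C$ almost everywhere.*

*(c) If $\gamma\in\Omega$, $s\in[1,T-1]$, $|z|\le2R$, and $\varphi(t)=(1-|t-s|)_+z$, then $E_{[s-1,s]}(\gamma+\varphi)\le C|z|^2$.*

*(d) Finite mixtures of paths in $\Omega$ have costs arbitrarily close to $J^*$.*

**Proof.** (a) Expanding the square gives
$$J(\eta)=\int\hat A\,d\eta+\lambda\int_0^T\big(\|\rho_t-\rho_t^*\|_W^2-\|\rho_t^*\|_W^2\big)dt.\tag{3}$$
Apply this to $(1-\epsilon)\eta^*+\epsilon\eta$ and let $\epsilon\downarrow0$. It follows that $\eta^*$ minimizes $\int\hat A\,d\eta$ over mixtures, which gives both claims.

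(b) By (1), $\hat V(t,\pi x)\le\hat V(t,x)$. Projection strictly decreases the kinetic energy of a path that starts in $B_R$ and leaves it, so $\gamma$ stays in $B_R$. Minimality and the Lipschitz bound on $\hat V$ give $|\int\dot\gamma\cdot\dot\varphi|\le C\int|\varphi|$ for all test functions $\varphi$. Thus $|\ddot\gamma|\le C$. The bound on $\dot\gamma$ follows because $T\ge1$.

(c) Semiconcavity gives $\hat A(\gamma+\varphi)+\hat A(\gamma-\varphi)-2\hat A(\gamma)\le C|z|^2$. Since $\hat A(\gamma-\varphi)\ge\hat A(\gamma)$, the total excess of $\gamma+\varphi$ is at most $C|z|^2$. The same bound holds on any subinterval.

(d) For each agent, draw $n$ independent paths from $\eta^*$ conditioned on its initial point, and give each weight $1/(nN)$. The expectation of (2) is at most $\lambda T/(nN)$. $\square$

By (2), the set $\Omega$ does not depend on the choice of $\eta^*$, and it carries every optimal mixture. Let $J_N^{\rm fix}$ be the infimum of $J_N$ when every agent must follow a path in $\Omega$.

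## 3 The Deployment Gap

The first result applies to general dynamics, and hence to any finite mixture produced by the FW methods of [1] with a Gaussian kernel.

**Theorem 1 (Fixed assignment).** *Consider any control system and any individual cost $A$. Let $\eta$ be a finite mixture of admissible trajectories that stay in $B_R$ and have speed at most $\Lambda$. Then each agent can be assigned one of these trajectories, starting at its own position, so that*
$$J_N\le J(\eta)+C\,T\min\{T,N\}/N^2 .$$
*In particular, under Assumption 1, $(J_N^{\rm fix}-J^*)/T\le C\min\{T,N\}/N^2$.*

**Theorem 2 (Deployment with handovers).** *Under Assumption 1,*
$$\frac{J_N^*-J^*}{T}\le\frac{C}{N^2}\begin{cases}\min\{T,\sqrt{N\log(eN)}\},&d=2,\\[2pt] \min\{T,N^{d/(d+2)}\},&3\le d\le7.\end{cases}$$
*For $d\ge8$ and every $\epsilon>0$, the left side is at most $C_\epsilon N^{-1-8/(5d)+\epsilon}$.*

**Theorem 3 (Lower bounds).** *For all $d\ge2$ and $\lambda,\sigma>0$ there are $R,\Lambda,c,C_0>0$ with the following property. For all $N,T\ge C_0$, each of the inequalities*
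$$\text{(a)}\quad\frac{J_N^*-J^*}{T}\ge c\,\frac{\min\{T,N^{d/(d+2)}\}}{N^2},\qquad\quad\text{(b)}\quad\frac{J_N^{\rm fix}-J^*}{T}\ge c\,\frac{\min\{T,N\}}{N^2}$$
*holds for some instance satisfying Assumption 1. In these instances all agents start at the origin, $\Psi=0$, and $\nabla V(t,\cdot)$ is $\Lambda$-Lipschitz. The potential depends on $N$ and $T$.*

The exponent has a simple interpretation. Suppose the optimal flow consists of $M$ streams with spacing $M^{-1/d}$, many of which carry half an agent. If the streams are continually shuffled, tolerating the rounding errors costs $M/N^2$ per unit time. Correcting them requires about one handover per unit time, at cost $M^{-2/d}/N$. The two costs agree at $M=N^{d/(d+2)}$.

## 4 Rounding Methods for Mixtures of Trajectories

Give each agent its own copy of the conditional law of a finite mixture, given that agent's initial point. This produces paths $\gamma_1,\dots,\gamma_n$ and weights $w\in[0,1]^n$, partitioned into $N$ *groups* of total weight one. Put $Y(t)=\sum_iw_i\Phi(\gamma_i(t))$. A weight is *fractional* if it lies in $(0,1)$.

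### 4.1 One Rounding Step

**Lemma 2 (Rounding with slack).** *Suppose $w$ has at most $n'$ fractional entries. Fix $q\ge0$ linear functionals of $w$, and vectors $r_i$ of norm at most $\epsilon$ in a Hilbert space. There is a random $w'\in[0,1]^n$ with mean $w$ and at most $4q$ fractional entries. It preserves the integer entries, the group sums and the $q$ functionals, and*
$$\mathbb E\Big\|\sum_i(w_i'-w_i)r_i\Big\|^2\le4\epsilon^2\min\{n',N\}.$$

**Proof.** Suppose $k>4q$ entries are currently fractional. They meet at most $k/2$ groups, because the group sums are integers. The directions supported on these entries and preserving all constraints thus form a space of dimension at least $k/2-q>k/4$.

On this space the quadratic form $y\mapsto\|\sum_iy_ir_i\|^2$ has trace at most $k\epsilon^2$. Hence some unit vector $y$ in it has value at most $4\epsilon^2$. Move along $y$ to one of the two endpoints of the segment contained in $[0,1]^n$, with probabilities chosen so that the step has mean zero. At least one more entry becomes an integer, so the process terminates.

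By orthogonality of martingale increments, the expected squared error is at most
$$4\epsilon^2\,\mathbb E|w'-w|^2\le4\epsilon^2\sum_iw_i(1-w_i)\le4\epsilon^2\min\{n',N\}.\qquad\square$$

**Lemma 3 (Approximation of features).** *Let $m\in\{1,2\}$ and $0<\alpha<m$. Consider paths in $B_R$ whose derivatives up to order $m$ are bounded by $C$. For every interval $I$ with $|I|\ge1$ and every $q\ge1$, there is a subspace $\mathcal F\subset L^2(I;\ell^2)$ of dimension at most $q$ such that all these paths satisfy*
$$\operatorname{dist}^2(\Phi\circ\gamma,\mathcal F)\le C|I|\min\{1,(|I|/q)^{2\alpha}\}.$$

**Proof.** Let $k\ge1$. On $B_R$, the coordinates of $\Phi$ with $|\nu|\ge k$ have squared norm at most $\sum_{l\ge k}(R/\sigma)^{2l}/l!\le C4^{-mk}$. Approximate the remaining coordinates, at most $k^d$ in number, by polynomials of degree $m-1$ on $\lceil2^k|I|\rceil$ equal subintervals. The total uniform error is at most $C2^{-mk}$, and the dimension is at most $2^{k+2}k^d|I|$.

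Choose the largest $k$ for which this last quantity is at most $q$. Then $2^{-mk}\le C(|I|/q)^\alpha$. If no such $k$ exists, then $q<8|I|$ and $\mathcal F=\{0\}$ suffices. $\square$

### 4.2 Multiscale Rounding

Choose $\tau\ge1$ such that $T/\tau$ is a power of two, and choose $\beta\in(0,1]$. Set
$$j_0=\lfloor\log_2\tau\rfloor,\qquad\tau_j=\min\big\{T,\;2^{\lfloor(1-\beta)(j-j_0)_+\rfloor}\tau\big\}.$$
The partitions of $[0,T]$ into *windows* of length $\tau_j$ become finer as $j$ decreases. Fix a half-open cube containing $B_R$, and consider its dyadic subcubes.

**Algorithm 1 (Multiscale rounding).** Start with $j_1\ge j_0$ such that $2^{j_1}\ge n$. For $j=j_1,\dots,0$ and each window $I$ of length $\tau_j$:

1. Inherit the weights of the stage-$(j+1)$ window containing $I$. At the first stage, use $w$.
2. If $j\ge1$, take $\mathcal F$ from Lemma 3 with $q=2^j$. Apply Lemma 2, preserving the projection of $\sum_iw_i\,\Phi\circ\gamma_i$ onto $\mathcal F$. At both endpoints of $I$, also preserve the mass of every dyadic cube of generation $\lfloor j/d\rfloor$. The vectors $r_i$ are the components of $\Phi\circ\gamma_i$ orthogonal to $\mathcal F$.
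3. If $j=0$, apply Lemma 2 with no functionals and $r_i=\Phi\circ\gamma_i|_I$.

Stage $j$ uses at most $3\cdot2^j$ functionals, so it starts with at most $24\cdot2^j$ fractional weights per window. After stage $0$, each window of length $\tau$ carries exactly $N$ selected paths, one from each group. Let $Y_0(t)$ be the sum of their features.

At each interior window endpoint, match the $N$ arriving paths with the $N$ departing paths so as to minimize the sum of squared distances. Let $D$ be the total of these sums over all endpoints.

**Proposition 1 (Rounding error and matching cost).** *Suppose the paths satisfy the hypotheses of Lemma 3, and put $p=2\alpha\beta$. Then $\mathbb EY_0=Y$ and*
$$\mathbb E\int_0^T\|Y_0-Y\|^2dt\le CT\sum_{j\ge0}\min\{2^j,N\}\,2^{-p(j-j_0)_+}.\tag{4}$$
*If $\beta<2/d$, then always*
$$D\le CT\tau^{-2/d}\,\omega(\tau),\tag{5}$$
*where $\omega(\tau)=1+\log\tau$ for $d=2$ and $\omega(\tau)=1$ for $d\ge3$.*

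**Proof.** The changes in the feature sum at successive stages are martingale increments. By Lemmas 2 and 3, stage $j$ contributes at most
$$CT\min\{2^j,N\}\min\{1,(\tau_j/2^j)^{2\alpha}\}$$
to the variance. For $j>j_0$ we have $\tau_j/2^j\le2\cdot2^{-\beta(j-j_0)}$. This proves (4).

For $x\ne y$, consider the squared diameter of the smallest dyadic cube containing both points. This is an ultrametric that dominates $|x-y|^2$. Let $\mathcal D$ be the associated transport distance between measures of mass $N$. It satisfies the triangle inequality, and between two sums of $N$ unit masses it is attained by a permutation.

Fix an interior endpoint $s$. The two measures $\sum_iw_i\delta_{\gamma_i(s)}$, formed with the weights just before and just after $s$, agree until $s$ becomes a window endpoint. From then on, stage $j$ changes each of them by moving mass at most $24\cdot2^j$ within cubes of squared diameter at most $C2^{-2j/d}$. It therefore increases their $\mathcal D$-distance by at most $C2^{j(1-2/d)}$.

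Stage $j$ has at most $2(T/\tau)2^{-(1-\beta)(j-j_0)_+}$ interior endpoints. Consequently,
$$D\le\frac{CT}{\tau}\Big(\sum_{j\le j_0}2^{j(1-2/d)}+2^{j_0(1-2/d)}\sum_{i\ge1}2^{(\beta-2/d)i}\Big),$$
which gives (5). $\square$

### 4.3 Proofs of the Upper Bounds

**Proof of Theorem 1.** If $T\le N$, run Algorithm 1 with $\tau=T$, $m=1$, $\alpha=3/4$ and $\beta=1$. There is one window, and (4) is at most $CT^2$. If $T>N$, apply Lemma 2 once with $q=0$; the variance is at most $4TN$.

In both cases every agent receives a path from its own group, and the weights are preserved in expectation. Thus
$$\mathbb EJ_N=J(\eta)+\frac{\lambda}{N^2}\,\mathbb E\int_0^T\|Y_0-Y\|^2dt,$$
and some outcome satisfies the first claim. The second claim follows from Lemma 1(b) and (d). $\square$

**Proof of Theorem 2.** Take a finite mixture $\eta$ from Lemma 1(d), and run Algorithm 1 with $m=2$ and $\beta<2/d$. In the first window, each agent follows the selected path of its own group.

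Suppose an agent follows $\gamma$ in a window ending at $s<T$ and is matched there with $\gamma'$. Put $z=\gamma'(s)-\gamma(s)$. On $[s-1,s]$ the agent follows $\gamma(t)+(t-s+1)z$, and it then continues along $\gamma'$. By Lemma 1(c), the total excess of all agents is at most $CD$.

During a handover interval, the mean feature differs from $Y_0/N$ by at most $(\sigma N)^{-1}\sum_a|z_a|$. The square of this quantity is at most $(\sigma^2N)^{-1}\sum_a|z_a|^2$. Hence (2) gives
$$J_N-J^*\le C\Big(\frac DN+\frac1{N^2}\int_0^T\|Y_0-Y\|^2dt+J(\eta)-J^*\Big).\tag{6}$$
The difference $J(\eta)-J^*$ can be made arbitrarily small.

Define
$$\tau_*=\begin{cases}\sqrt{N\log(eN)},&d=2,\\ N^{d/(d+2)},&3\le d\le7,\\ N^{4/5},&d\ge8.\end{cases}$$
If $T\le2\tau_*$, Theorem 1 already gives the result. Otherwise choose $\tau\in[\tau_*,2\tau_*)$ with $T/\tau$ a power of two.

For $d\le7$, take $\beta=0.28$ and $\alpha=1.9$. Then $\beta<2/d$ and $p>1$, so (4) is at most $CT\tau$. Taking expectations in (6),
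$$\frac{J_N^*-J^*}{T}\le C\Big(\frac{\omega(\tau)}{N\tau^{2/d}}+\frac{\tau}{N^2}\Big)\le\frac{C\tau_*}{N^2}.$$

For $d\ge8$, choose $\alpha<2$ and $\beta<2/d$ so that $p$ is close to $8/d$. Then $p<1$, and (4) is at most $CTN(\tau/N)^p$. The gap per unit time is at most $CN^{-1}(N^{-8/(5d)}+N^{-p/5})$, as required. $\square$

## 5 A Swarm That Attains the Gap

In this section and Appendix B, constants depend only on $d,\lambda,\sigma$.

### 5.1 The Shuffle

Let $L\ge2$, $\delta=2^{-L}$ and $M=2^{dL}$. Label $M$ particles by a *layer* $y\in(\delta\mathbb Z\cap[0,1))^{d-2}$ and a binary word $(b_{-2L},\dots,b_{-1})$.

At step $k\ge0$, pair the particles that lie in the same layer and agree on $b_{k-2L+1},\dots,b_{k-1}$. In each pair, an independent fair coin gives one particle the bit $b_k=0$ and the other $b_k=1$. By induction, any $2L$ consecutive bits identify a particle within its layer, so the pairs are well defined. This is a Thorp shuffle in each layer.

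Encode binary words as real numbers by
$$[b_1,\dots,b_l]=\sum_{j=1}^lb_j\ell_j\in[0,4/3),\qquad\ell_j=2^{-j}+4^{-j}.$$
The *position* of particle $i$ at step $k$ is
$$X_k(i)=\big([b_{k+1},\dots,b_{k+L}],\;1+[b_k,b_{k-1},\dots,b_{k-L+1}],\;y\big).$$
Write $H_k(i)\in[1,7/3]$ for its second coordinate. For a sequence $z(0),\dots,z(K-1)$ in $\mathbb Z^M$, put
$$\operatorname{TV}(z)=\|z(0)\|_1+\sum_{k=1}^{K-1}\|z(k)-z(k-1)\|_1 .$$

The next lemma says that an integer occupancy cannot track a suitable half-integer one unless it changes at a positive rate. It is proved in Appendix A.

**Lemma 4 (Tracking requires changes).** *There are absolute constants $\varepsilon,\kappa\in(0,1)$ and $M_0$ with the following property. If $K\ge M\ge M_0$, one can choose $w\in\{0,\frac12\}^M$ and the outcomes of the coins so that every integer sequence with $\operatorname{TV}(z)\le\varepsilon K$ satisfies*
$$|\langle z(k)-w,H_k\rangle|>\kappa\sqrt M$$
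*for at least $K/4$ indices $k$.*

### 5.2 Problem Setup

The shuffle can be carried out by a gradient flow whose regularity does not deteriorate with $M$. The proof is in Appendix B.

**Lemma 5 (Realization by a flow).** *There is an integer $n_0$, independent of $L$, with the following property. Let $K=\lfloor(T-1)/n_0\rfloor\ge1$, and call $[1+kn_0,\,1+(k+1)n_0]$ cycle $k$, for $0\le k<K$. For any outcomes of the coins, there are paths $\gamma_0,\dots,\gamma_M$ starting at the origin and functions $S(t,x)$, $Q(t,x)$, $h(x)$ such that:*

*(i) The paths stay in a fixed ball $B_{R_1}$ and solve $\dot\gamma=\nabla S(t,\gamma)$. For $t\ge\frac12$ their mutual distances are at least $2r$, where $r=c\delta$. For $t\ge1$, $\nabla S(t,\cdot)$ is $C$-Lipschitz.*

*(ii) $Q$ is continuous, $\nabla Q(t,\cdot)$ is $C$-Lipschitz, and $|\nabla Q(t,0)|\le C$. Every $H^1$ path from the origin satisfies*
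$$\int_0^T\Big(\tfrac12|\dot x|^2+Q(t,x)\Big)dt=\int_0^T\tfrac12|\dot x-\nabla S(t,x)|^2dt.$$

*(iii) $h$ is $C$-Lipschitz and $|\int h\,d\zeta|\le C\|\zeta\|_W$. Cycle $k$ contains a unit interval on which $h(\gamma_0(t))=0$ and $h(\gamma_i(t))=H_k(i)$ for $1\le i\le M$.*

Assume $M_0\le M\le\min\{N,\varepsilon K/6\}$, and take $w$ and the coins from Lemma 4. Put
$$w_0=N-\sum_{i=1}^Mw_i,\qquad\eta^*=\frac1N\sum_{i=0}^Mw_i\delta_{\gamma_i},$$
and let $\rho_t^*$ be the marginals of $\eta^*$. Let $\psi(t)\in[0,1]$ be continuous, zero for $t\le\frac12$ and one for $t\ge1$. Define
$$P(t,x)=\psi(t)\,r^2\Big(1-\sum_{i=0}^M\big(1-|x-\gamma_i(t)|^2/r^2\big)_+^2\Big).$$
For $t\ge\frac12$ the summands have disjoint supports, up to boundaries. Thus $P\ge0$, $P$ vanishes on the paths $\gamma_i$, and $\nabla P$ is bounded and $C$-Lipschitz in $x$. Moreover,
$$P(t,x)\ge\min\big\{r,\;\min_i|x-\gamma_i(t)|\big\}^2\qquad(t\ge1).\tag{7}$$

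The instance is $\xi_a=0$, $\Psi=0$, and
$$V=Q+P+\Lambda_1(|x|-R_1)_+^2-2\lambda W*\rho_t^* .$$
For a large constant $\Lambda_1$, the radial derivative of $V$ is at least $2\lambda/\sigma$ when $|x|\ge R:=R_1+1$. Assumption 1 therefore holds with constants independent of $M,N,T$.

By Lemma 5(ii), every path from the origin satisfies
$$\hat A(x)\ge\int_0^T\Big(\tfrac12|\dot x-\nabla S(t,x)|^2+P(t,x)\Big)dt\ge0,\tag{8}$$
and $\hat A(\gamma_i)=0$. The algebraic identity (3) shows that $\eta^*$ is indeed optimal. In particular, $E_{[0,T]}=\hat A$ on paths from the origin.

### 5.3 Proof of Theorem 3

Consider $N$ paths $x_a$ from the origin, with empirical distribution $\rho_t^N$ and gap $\Delta=J_N-J^*$. Assume that

- (a) $M^{1+2/d}\le N$, or
- (b) every $x_a$ lies in $\Omega$.

We show that $\Delta>c_0KM/N^2$ for a small constant $c_0$. Suppose otherwise.

*Step 1: agents rarely change streams.* Let $E_{a,k}$ be the integral in (8) for $x_a$, restricted to cycle $k$. By (2), $\sum_{a,k}E_{a,k}\le N\Delta$. Set
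$$\phi_a(t)=\min\big\{r,\;\min_i|x_a(t)-\gamma_i(t)|\big\}.$$
For almost every $t\ge1$, Lemma 5(i) gives $|\dot\phi_a|\le|\dot x_a-\nabla S(t,x_a)|+C\phi_a$. Together with (7), this bounds both the minimum and the total variation of $\phi_a^2$ on cycle $k$ by $CE_{a,k}$. Hence
$$\max_{\text{cycle }k}\phi_a^2\le CE_{a,k}.\tag{9}$$

Say that agent $a$ *strays* in cycle $k$ if $\phi_a$ reaches $r$ there. In case (a), the number of such pairs $(a,k)$ is at most
$$CN\Delta/\delta^2\le Cc_0KM^{1+2/d}/N\le Cc_0K.$$
In case (b) there are none, since every $E_{a,k}$ vanishes.

By (2), we can choose a time $t_k$ in each interval of Lemma 5(iii) so that
$$\sum_k\|\rho^N_{t_k}-\rho^*_{t_k}\|_W^2\le\Delta/\lambda.\tag{10}$$
At time $t_k$, label each agent by a nearest path $\gamma_i$. For $1\le i\le M$, let $z_i(k)$ count the agents with label $i$. A label can change between $t_k$ and $t_{k+1}$ only if the agent strays in cycle $k$ or $k+1$. Therefore
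$$\sum_{k\ge1}\|z(k)-z(k-1)\|_1\le Cc_0K.\tag{11}$$

*Step 2: the occupancies track $w$.* If no agent strays in cycle $k$, Lemma 5(iii) gives
$$|\langle z(k)-w,H_k\rangle|\le CN\|\rho^N_{t_k}-\rho^*_{t_k}\|_W+C\sum_a\phi_a(t_k).$$
Square this inequality and sum over these cycles. By Cauchy–Schwarz, (9) and (10), the sum is at most $CN^2\Delta\le Cc_0KM$. At most $Cc_0K$ cycles contain a stray agent. For small $c_0$, it follows that fewer than $K/4$ indices satisfy $|\langle z(k)-w,H_k\rangle|>\kappa\sqrt M$.

*Step 3: contradiction.* Choose an index $k$ with $|\langle z(k)-w,H_k\rangle|\le\kappa\sqrt M$. Since $z(k)\ge0$ and $1\le H_k\le7/3$,
$$\|z(k)\|_1\le\langle w,H_k\rangle+\kappa\sqrt M\le3M.$$
By (11) and $M\le\varepsilon K/6$, we obtain $\operatorname{TV}(z)\le3M+Cc_0K\le\varepsilon K$ for small $c_0$. Step 2 now contradicts Lemma 4.

For part (a), take $M$ to be the largest power of $2^d$ not exceeding $\min\{\varepsilon K/6,N^{d/(d+2)}\}$. For part (b), use $\min\{\varepsilon K/6,N\}$ instead. If $C_0$ is large enough, then $L\ge2$, $M\ge M_0$ and $K\ge cT$. Both bounds follow. $\square$

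## 6 Conclusions

For confined single integrators with Gaussian repulsion, the worst-case cost of deploying an OM-MFC plan changes character at the horizon $N^{d/(d+2)}$ when $3\le d\le7$. Below it, a fixed assignment is optimal in order. Above it, handovers hold the loss per unit time at $N^{-(d+4)/(d+2)}$, and no method does better in the worst case.

The bounds differ by a factor $\sqrt{\log N}$ for $d=2$ and by $N^\epsilon$ for $d=8$. They do not determine the exponent for $d\ge9$. The hard potentials are time-dependent, and only their gradients are controlled in Lipschitz norm. Whether static or smoother potentials admit a smaller gap remains open.

## References

[1] D. Yu, S. You, and C. Pei. Occupation-measure mean-field control: Optimization over measures and Frank–Wolfe methods. arXiv:2603.16094, 2026.

[2] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan. Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution. *SIAM Journal on Optimization*, 33(4):3083–3113, 2023.

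[3] K. Liu and L. Pfeiffer. Mean field optimization problems: Stability results and Lagrangian discretization. arXiv:2310.20037, 2023.

[4] A. Cecchin, S. Daudin, J. Jackson, and M. Martini. Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise. arXiv:2409.14053, 2024.

[5] P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos, and P. E. Souganidis. Sharp convergence rates for mean field control in the region of strong regularity. arXiv:2312.11373, 2023.

[6] S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

[7] E. Bayraktar and J. Jian. Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815, 2026.

[8] N. Bansal. On a generalization of iterated and randomized rounding. arXiv:1811.01597, 2018.

[9] Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. In *Conference on Learning Theory*, 2019.

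[10] S. Dereich, M. Scheutzow, and R. Schottstedt. Constructive quantization: Approximation by empirical measures. *Annales de l'IHP Probabilités et Statistiques*, 49:1183–1203, 2013.

[11] J. N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. *Mathematische Zeitschrift*, 207:169–207, 1991.

[12] E. O. Thorp. Nonrandom shuffling with applications to the game of Faro. *Journal of the American Statistical Association*, 68:842–847, 1973.

[13] R. Mañé. On the minimizing measures of Lagrangian dynamical systems. *Nonlinearity*, 5:623–638, 1992.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[15] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[16] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

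## Appendix A: Proof of Lemma 4

We use the Erdős–Littlewood–Offord inequality [16]. If a sum with independent uniform signs has at least $n$ coefficients of absolute value at least $b$, then it lies in any given open interval of length $2b$ with probability at most $\binom n{\lfloor n/2\rfloor}2^{-n}\le n^{-1/2}$.

*Step 1: one fixed sequence.* Draw the entries of $w$ uniformly from $\{0,\frac12\}$, independently of each other and of the coins. Call a pair *mixed* if its two weights differ. Call step $k$ *regular* if it has at least $M/8$ mixed pairs.

The number of mixed pairs is binomial with parameters $M/2$ and $1/2$. By Chebyshev's inequality, each step is irregular with probability at most $8/M$. Hence, with probability at least $1-64/M$, at most $K/8$ of the steps $0,\dots,K-1$ are irregular.

Fix a deterministic integer sequence $\tilde z$ and put $e=\tilde z(k)-w$. Condition on $w$ and on the coins before step $k$. These determine the pairs at step $k$ and whether it is regular. Since $\ell_1=3/4$,
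$$\langle e,H_k\rangle=\text{constant}+\tfrac38\sum_{\text{pairs }\{i,i'\}}\pm(e_i-e_{i'}),$$
with independent uniform signs. Mixed pairs have $|e_i-e_{i'}|\ge\frac12$. At a regular step, the conditional probability that $|\langle e,H_k\rangle|\le2\kappa\sqrt M$ is therefore at most $C(\kappa+M^{-1/2})$. Choose $\kappa$ and $M_0$ so that this is at most $1/100$.

By successive conditioning, the probability that at least $K/2$ steps are both regular and satisfy this inequality is at most
$$2^K100^{-K/2}=5^{-K}.\tag{12}$$

*Step 2: a small family of sequences.* Let $\mathbf e_i$ denote the coordinate vectors of $\mathbb Z^M$. Define *atoms*, which are sequences indexed by $0\le k<K$, as follows.

- An atom of level $0$ is $\pm\mathbf e_i\mathbf 1_{\{k\ge t\}}$, where $t$ is a multiple of $M$.
- An atom of level $j$, for $1\le j\le\log_2M$, is $\pm\mathbf e_i\mathbf 1_I(k)$, where $I$ is a dyadic interval of integers of length $M2^{-j}$.

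Since $K\ge M$, there are at most $2^{j+2}K$ nonzero atoms of level $j$. Give each of them *size* $j+1$.

For every multiset of nonzero atoms of total size at most $6\varepsilon K$, multiply each level-$j$ atom by $(j+1)^3$ and take the sum. Let $\mathcal Z$ be the resulting family of integer sequences. It depends on neither $w$ nor the coins. For $\varepsilon\le1/4$, the generating function of multisets gives
$$|\mathcal Z|\le\varepsilon^{-6\varepsilon K}\prod_{j\ge0}(1-\varepsilon^{j+1})^{-2^{j+2}K}\le\exp\big(6\varepsilon K\log(1/\varepsilon)+16\varepsilon K\big).$$
This is at most $2^K$ when $\varepsilon$ is small.

By (12) and a union bound, there is a choice of $w$ and coins for which every $\tilde z\in\mathcal Z$ satisfies
$$|\langle\tilde z(k)-w,H_k\rangle|>2\kappa\sqrt M\quad\text{for at least }3K/8\text{ indices }k.\tag{13}$$
Fix this choice.

*Step 3: approximation by the family.* Let $\operatorname{TV}(z)\le\varepsilon K$. Then $z$ is a sum of at most $\varepsilon K$ unit steps $\pm\mathbf e_i\mathbf 1_{\{k\ge t\}}$. Let $t'$ be the first multiple of $M$ with $t'\ge t$. The binary expansion of $t'-t$ writes such a step as a sum of at most one atom of each level.

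Independently retain each level-$j$ atom with probability $(j+1)^{-3}$, and multiply it by $(j+1)^3$ if it is retained. Call the sum $\tilde z$. It has mean $z$, and the expected total size of the retained atoms is at most $2\varepsilon K$. Atoms of level $0$ are always retained, so
$$\mathbb E\sum_k\langle z(k)-\tilde z(k),H_k\rangle^2\le\varepsilon K\sum_{j\ge1}(j+1)^3\big(\tfrac73\big)^2M2^{-j}\le C\varepsilon KM.$$

By Markov's inequality, some outcome has $\tilde z\in\mathcal Z$ and squared error at most $3C\varepsilon KM$. For small $\varepsilon$, this error exceeds $\kappa\sqrt M$ in absolute value at no more than $K/8$ indices. Combining this with (13) proves the lemma. $\square$

## Appendix B: Proof of Lemma 5

*Step 1: moves.* A *move* is a map $F=\mathrm{id}+\nabla\chi$ of $\mathbb R^d$ such that $\nabla\chi$ is bounded by $C$, is $C$-Lipschitz, and
$$\langle F(x)-F(y),x-y\rangle\ge c|x-y|^2.$$
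The maps $F_\theta=\mathrm{id}+\theta\nabla\chi$, for $0\le\theta\le1$, are then uniformly bi-Lipschitz bijections. Set $\chi_0=\chi$ and
$$\chi_\theta(x)=\min_y\Big\{\chi(y)+\frac{|x-y|^2}{2\theta}\Big\}.$$
The unique minimizer is $y=F_\theta^{-1}(x)$. By the envelope theorem, $\chi_\theta(x)$ is $C^1$ in $(\theta,x)$, with
$$\nabla\chi_\theta=\nabla\chi\circ F_\theta^{-1},\qquad\partial_\theta\chi_\theta=-\tfrac12|\nabla\chi_\theta|^2.$$

On a unit time interval, let $\theta(t)$ pass smoothly from $0$ to $1$, or from $1$ to $0$, and be constant near the endpoints. Put
$$S=\dot\theta\,\chi_\theta,\qquad Q=\partial_tS+\tfrac12|\nabla S|^2=\ddot\theta\,\chi_\theta.$$
The flow of $\nabla S$ performs $F$ or $F^{-1}$, respectively. Both $S$ and $Q$ vanish near the endpoints and have bounded, $C$-Lipschitz spatial gradients. Along any path,
$$\tfrac12|\dot x|^2+Q=\tfrac12|\dot x-\nabla S|^2+\tfrac{d}{dt}S(t,x(t)).\tag{14}$$

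One type of move will be used repeatedly. Suppose sets $B_i$ have diameter at most $Cs$ and mutual distances at least $s$, where $s\le1$. Let $|v_i|\le cs$ with $c$ small. Choose $y_i\in B_i$ and smooth cutoffs $\psi_i$ at scale $s$, equal to one near $B_i$, with disjoint supports. Then $\chi=\sum_i\langle v_i,x-y_i\rangle\psi_i(x)$ has $\|D^2\chi\|\le\frac12$, and its move translates each $B_i$ by $v_i$. Translations along polygonal paths of length $\mathcal O(s)$ that maintain the separation therefore require only boundedly many moves.

*Step 2: one shuffle step.* Consider two words of length $l$ that are consecutive in lexicographic order and first differ at place $j$. Their codes differ by
$$g_l(j)=\ell_j-\sum_{j<i\le l}\ell_i=2^{-l}+\tfrac13\big(2\cdot4^{-j}+4^{-l}\big).\tag{15}$$
In particular, the positions $X_k(i)$ and the origin are $\delta$-separated.

Suppressing the layer, the transition from $X_k$ to $X_{k+1}$ is
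$$\big([b,f],\,1+[g,o]\big)\longmapsto\big([f,o'],\,1+[b,g]\big).$$
Here $f,g$ are words of length $L-1$, and $b,o,o'$ are bits. The two members of a pair share $b,f,g$. They have opposite values of $o$ and opposite values of $o'$. We perform the transition in three parts, each of which fixes the origin.

First, apply to the first two coordinates the increasing piecewise linear maps determined by
$$[b,f]\mapsto3b+[f],\qquad1+[g,o]\mapsto1+[0,g]+o\delta/2,$$
extended with slope one outside these points. The first map sends the gap $g_L(j)$ to $g_{L-1}(j-1)$ for $j\ge2$, and sends $g_L(1)$ to a gap in $[5/3,3]$. The second sends $g_L(j)$ to $g_L(j+1)-\delta/2$ for $j<L$, and sends $g_L(L)$ to $\delta/2$. By (15), all slopes lie between absolute positive constants. The product map is therefore a move, with $\chi$ a sum of two functions of one variable.

Second, the particles with bit $b$ now lie in the block
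$$(3b,1)+[0,4/3]\times[0,7/12].$$
Translate the block $b=1$ upward by $\ell_1=3/4$, and then to the left by $3$. It remains at distance at least $1/6$ from the other block and from the origin. By Step 1, this takes boundedly many moves. The positions become $([f],\,1+[b,g]+o\delta/2)$.

Third, each pair now occupies the two left corners of the rectangle
$$\big([f],\,1+[b,g]\big)+[0,\ell_L]\times[0,\delta/2].$$
These rectangles are $\delta/2$-separated. The pair must reach the two bottom corners in the order prescribed by its coin.

- If the lower particle is to stay, move the upper particle along the top and right sides.
- Otherwise, move the lower particle along the bottom side, and then move the upper particle down the left side.

All distances remain at least $\delta/2$. By Step 1, all pairs can be handled simultaneously in boundedly many moves.

*Step 3: reading the second coordinate.* Fix a centered ball containing the unit neighborhood of all possible positions and of the origin. Let $\psi$ be a smooth cutoff equal to one on this ball and supported in a larger centered ball $B$.

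Choose $h$ to be a polynomial times $W$ that is sufficiently close to the function $y\mapsto y_2$ in $C^2(B)$. A Taylor polynomial of $y_2/W(y)$ will do. Then $h$ is globally Lipschitz. It is a finite linear combination of coordinates of $\Phi$, so $|\int h\,d\zeta|\le C\|\zeta\|_W$. Define
$$\chi(y)=\psi(y)\int_0^{y_2}\big(h(y_1,s,y_3,\dots,y_d)-s\big)\,ds.$$
By the choice of $h$, we have $|\nabla\chi|\le\frac12$ and $\|D^2\chi\|\le\frac12$. Thus $G=\mathrm{id}+\nabla\chi$ is a move. On the smaller ball, the second coordinate of $G$ equals $h$. Hence $h(G^{-1}x)=x_2$ at every position and at the origin.

*Step 4: assembly.* On $[0,1]$, put $\gamma_0=0$ and $\gamma_i=\theta(t)X_0(i)$. Here $\theta$ is smooth and nondecreasing, equals $t$ near zero, and equals one on $[\frac12,1]$. Take
$$S=\frac{\dot\theta}{2\theta}|x|^2,\qquad Q=\frac{\ddot\theta}{2\theta}|x|^2.$$
Identity (14) holds again, and $Q=0$ near $t=0$. For a path from the origin, $|x(t)|^2/t\le\int_0^t|\dot x|^2$, so $S(t,x(t))\to0$ as $t\downarrow0$.

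Each cycle performs $G^{-1}$, rests for one time unit, performs $G$, and then carries out Step 2. Pad with rests so that all cycles have the same length $n_0$. After the last cycle, rest until time $T$.

Every cycle starts from a bounded, $\delta$-separated configuration and consists of boundedly many uniformly bi-Lipschitz moves. This proves (i). Integrating (14) proves (ii), and the rest following $G^{-1}$ gives (iii). $\square$
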